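# When does least squares preserve incremental dissipativity? Gaussian inputs and the Fisher information of the excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which random inputs guarantee that the least-squares linear model of a dissipative nonlinear system is itself dissipative. We work with infinite data and with discrete-time, finite-memory, Lipschitz systems that are incrementally $QSR$-dissipative with $Q\le 0$. The input is stationary and ergodic, has spectrum bounded away from zero, and satisfies a uniform integrability condition. We first show that dissipativity can be enforced while multiplying the mean-square error by at most the standardized Fisher information of the input process. We then take $Q,S,R$ to be nondegenerate multiples of the identity, as in passivity, gain and conic bounds. In this case we prove that the factor is optimal for every such input, when the memory of the system is unrestricted. Consequently, Gaussian processes are the only inputs in this class for which the least-squares model never needs correction. We illustrate the results on common excitation signals.

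**Keywords:** Dissipativity, best linear approximation, experiment design, Fisher information, passivity.

## I. Introduction

A model identified for control should retain the properties of the plant on which the controller will rely [2]. Dissipativity is such a property, and ordinary identification can lose it. Sivaranjani, Agarwal and Gupta [1], building on passive macromodeling [3], therefore fit a baseline linear model to a nonlinear plant and then perturb the model until it is dissipative. They bound the final error by $1+\beta$ times the baseline error bound. Their $\beta$ depends on the perturbation returned by an optimization problem, so it is known only after that problem has been solved.

In this paper, we ask whether the experiment can make the second stage unnecessary. *For which inputs is the baseline automatically dissipative? For any other input, what is the least $\beta$ that can be promised before the plant is seen?*

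We answer both questions for incrementally dissipative plants with finite memory and $Q\le0$, driven by ergodic inputs satisfying Assumption 2 below. One can always take $1+\beta=\mathcal I$, where $\mathcal I$ is the standardized Fisher information of the input process. For passivity, gain and conic constraints, no smaller constant works, even if the corrected model has arbitrary poles and arbitrary order. Since $\mathcal I=1$ only for Gaussian processes, these are the only admissible inputs for which the perturbation can always be omitted.

The closest earlier work concerns best linear approximations [5]. Under Gaussian excitation, the least-squares coefficients are mean derivatives, by the identities of Bussgang [6] and Stein [7]. Enqvist and Ljung [8] characterize the inputs for which the best linear approximation inherits *finite memory*. Their class of separable processes contains all zero-mean i.i.d. sequences. They also show that non-Gaussian inputs can make the approximation sensitive to small nonlinearities, and they bound this effect [9]. The bias caused by binary and ternary inputs is computed for Wiener systems in [10]. Recent constrained methods such as [4] address how to compute a passive model.

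Our upper bound is a short combination of known ideas, namely average derivatives [11] and a norm identity for oblique projections [12]. The main contribution is the matching lower bound for every admissible input, including colored and dependent ones, and the characterization that follows from it. To our knowledge, neither has appeared before.

Section II sets up the problem. Section III states and proves the main theorem, and Section IV works through examples.

*Notation:* We write $A'$ for the transpose and $A^*$ for the conjugate transpose. The Euclidean, Frobenius and $\ell_2$ norms are all denoted by $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. For a random vector, $\|\xi\|^2=\mathbb E|\xi|^2$. A *filter*, or *linear model*, is a square-summable sequence $F=(F_k)_{k\ge0}$ of real matrices, with
$$(Fu)_t=\sum_kF_ku_{t-k},\qquad \hat F(\omega)=\sum_kF_ke^{-ik\omega}.$$
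It has memory $m$ if $F_k=0$ for $k\ge m$. Frequency integrals are over $[-\pi,\pi]$, against $d\omega/2\pi$ unless another measure is shown.

## II. Problem Formulation

The plant is a nonlinear system of arbitrary finite memory $m$,
$$S_{nl}:\quad y_t=g(X_t^m),\qquad X_t^m=(u_t,\dots,u_{t-m+1}),\tag{1}$$
with $u_t\in\mathbb R^d$ and $y_t\in\mathbb R^p$.

**Assumption 1.** The function $g$ is Lipschitz and $g(0)=0$.

**Assumption 2.** The identification input is zero-mean, strictly stationary and ergodic. As $a$ ranges over finitely supported sequences with $|a|=1$, the variables $(\sum_k a_k'u_k)^2$ are uniformly integrable and have means at least some $c>0$.

The input then has a spectral density $\Phi$ with $cI\le\Phi\le CI$. Moreover, for every filter $F$ and event $B$,
$$\|(Fu)_0\|^2\ge c|F|^2,\qquad \|1_B(Fu)_0\|\le\varpi(\mathbb P(B))\,|F|,\tag{2}$$
where $\varpi(t)\to0$ as $t\to0$.

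Assumption 2 holds for centered stationary Gaussian inputs with such a spectral density. It also holds for centered i.i.d. inputs with finite nonsingular covariance. To see this, split each sample into a bounded centered part, whose normalized sums have bounded fourth moments, and a remainder of small variance.

**Definition 1 (Dissipativity).** Let $s(u,y)=y'Qy+2y'Su+u'Ru$. A system is *dissipative* if $\sum_{t=0}^Ts(u_t,y_t)\ge0$ for all $T\ge0$ and all inputs vanishing for $t<0$. System (1) is *incrementally dissipative* if
$$\sum_{t=0}^Ts(u_t-\tilde u_t,\;y_t-\tilde y_t)\ge0\tag{3}$$
for all $T\ge0$ and all pairs of inputs that agree for $t<0$. *Passivity* is the case $s=u'y$.

**Remark 1.** We call the supply rate *isotropic* if $p=d$ and
$$(Q,S,R)=(q_0I,s_0I,r_0I),\qquad q_0\le0,\quad s_0^2>q_0r_0.$$
Apart from degenerate parameter values, this covers all five classes in [1, Remark 1]: passivity, strict passivity, finite gain, conicity and sector bounds.

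The error of a linear model $L$ under the identification input is
$$e(L)=\|y_0-(Lu)_0\|^2.$$

**Problem $\mathcal P$.** Given the law of the input, find the least factor by which $e$ must be allowed to grow when dissipativity is imposed on the model, uniformly over incrementally dissipative plants (1). Determine when this factor is one.

Example 3 shows that no finite factor exists if the plants are only assumed passive, which is why we use (3). The answer to $\mathcal P$ involves the following quantity.

**Definition 2 (Fisher information of the input).** A *test function* is a smooth scalar function $\varphi$ of $X_0^r$, for some $r$, with bounded first and second derivatives. Let $P\varphi$ be the linear test function $x\mapsto\mathbb E[\nabla\varphi(X_0^r)]'x$. We define $\mathcal I\in[1,\infty]$ as the least constant such that
$$\|P\varphi\|^2\le\mathcal I\,\|\varphi\|^2\quad\text{for all test functions }\varphi,$$
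with $\mathcal I=\infty$ if there is no finite constant. Norms and expectations of test functions are evaluated at $X_0^r$.

This is the usual variational definition. Suppose that $X_0^r$ has covariance $\Sigma_r$, density $p_r$, and square-integrable score $\rho_r=-\nabla p_r/p_r$. Then $\mathbb E\nabla\varphi=\mathbb E[\varphi\rho_r]$, and hence
$$\mathcal I=\sup_r\lambda_{\max}\big(\Sigma_r\,\mathbb E[\rho_r\rho_r']\big).$$
For a scalar i.i.d. input of variance $\sigma^2$, we have $\mathcal I=\sigma^2\int (dp_1/dx)^2/p_1\,dx$ if the density $p_1$ exists and is absolutely continuous. Otherwise $\mathcal I=\infty$ [13, Sec. 4.4].

We will use two reformulations, which express the identity $\|P\|=\|I-P\|$ for oblique projections [12].

**Lemma 1.** For $1\le\lambda<\infty$, the following are equivalent. Here $\varphi$ ranges over test functions with $P\varphi=0$, and $\ell$ over linear test functions.

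- (a) $\mathcal I\le\lambda$.
- (b) $(\mathbb E[\varphi\ell])^2\le(1-1/\lambda)\|\varphi\|^2\|\ell\|^2$ for all $\varphi,\ell$.
- (c) $\|\varphi\|^2\le\lambda\|\varphi+\ell\|^2$ for all $\varphi,\ell$.

*Proof.* Since $P$ fixes linear functions, (a) says that $\|\ell\|^2\le\lambda\|\ell+\tau\varphi\|^2$ for all $\varphi$, $\ell$ and real $\tau$. The discriminant condition for this quadratic in $\tau$ is (b). Condition (b) is symmetric in $\varphi$ and $\ell$, so it is also equivalent to (c). ∎

## III. Identification of Dissipative Models under Random Inputs

*Baseline linear model:* Let $\bar L$ be the unique minimizer of $e$ among filters of memory $m$, and put $\bar\delta=e(\bar L)$. In the shift-register realization, its output matrices are
$$[\bar D\ \ \bar C]=\mathbb E[y_0(X_0^m)']\,\Sigma_m^{-1}.$$
A plant of memory $m$ also has every larger memory, so longer baselines are included.

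*Perturbed linear model:* As in [1], we keep the state equation and change the output equation. Allowing both $\bar C$ and $\bar D$ to move gives
$$\mathcal P_1:\quad\alpha=\min\big\{\|((L-\bar L)u)_0\|^2:\ L\text{ is dissipative with memory }m\big\}.$$
For $Q\le0$, the feasible set is closed and convex. By orthogonality, the minimizer $\tilde L$ has error $e(\tilde L)=\bar\delta+\alpha$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $Q\le0$.

1. **(i)** If $\mathcal I<\infty$ and $S_{nl}$ is incrementally dissipative, then $\mathcal P_1$ is feasible and
$$\alpha\le(\mathcal I-1)\bar\delta,\qquad e(\tilde L)\le\mathcal I\,\bar\delta.$$
2. **(ii)** If the supply rate is isotropic and $1\le\lambda<\mathcal I$, then there is an incrementally dissipative plant (1), of some memory $m$, such that
$$\inf\{e(L):L\text{ is a dissipative filter}\}>\lambda\bar\delta.$$
The infimum includes filters of infinite memory.
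3. **(iii)** If the supply rate is isotropic, then the baseline is dissipative for all incrementally dissipative plants (1), of all memories, if and only if the input is a Gaussian process.

*Proof.* We take the three statements in order.

**(i)** Suppose first that the components of $g$ are test functions. Let $L^J$ be the filter of memory $m$ whose coefficient matrix is the mean Jacobian $\mathbb E[Dg(X_0^m)]$.

Take a deterministic sequence $h$ vanishing for $t<0$. Apply (3) to $u+\epsilon h$ and $u$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives
$$\sum_{t=0}^Ts\big(h_t,\;Dg(X_t^m)(h_t,\dots,h_{t-m+1})\big)\ge0.$$
Since $Q\le0$, the supply rate is concave in its second argument. Stationarity and Jensen's inequality give $\sum_{t=0}^Ts(h_t,(L^Jh)_t)\ge0$. Thus $L^J$ is dissipative.

Each component of $g(X_0^m)-(L^Ju)_0$ has zero mean gradient. Applying Lemma 1(c) to each component yields
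$$e(L^J)\le\mathcal I\,e(L)\quad\text{for every }L\text{ of finite memory}.\tag{4}$$

For Lipschitz $g$, put $g_\epsilon(x)=\mathbb E\,g(x+\epsilon\xi)$, with $\xi$ standard Gaussian. Its components are test functions, and $g_\epsilon\to g$ uniformly. It also satisfies (3): add the same Gaussian white noise to both inputs and use Jensen's inequality. The mean Jacobians of the $g_\epsilon$ are bounded. Any limit point of them is dissipative and satisfies (4) for $g$. Taking $L=\bar L$ proves (i).

**(ii)** The idea is that a function with zero mean gradient can still be correlated with the input. After narrowband filtering, least squares detects this correlation, while the incremental inequality detects only an average of the gradient. A cutoff handles the inputs on which that average is not small. We treat passivity in Steps 1–5 and the other supply rates in Step 6.

*Step 1: Choice of a frequency.* By Lemma 1, some test function $\varphi$ of $r$ samples has $P\varphi=0$ and violates (b) for some $\ell$. Put $N_t=\varphi(X_t^r)-\varphi(0)$.

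Since $u$ has a spectral density, there is a cross-spectral density $\psi$ with $\mathbb E[u_tN_0]=\int e^{it\omega}\psi(\omega)$. Consider the spectral measure associated with the sequence $\mathbb E[N_tN_0]$. Let $f$ be the density of its absolutely continuous part, and let $\mu_s$ be its singular part. Then
$$\int f\le\operatorname{Var}N_0\le\|\varphi\|^2,\qquad \gamma:=\psi^*\Phi^{-1}\psi\le f\quad\text{a.e.}$$
In particular, $\psi\in L^2$.

The Cauchy–Schwarz inequality gives $(\mathbb E[\varphi\ell])^2\le\|\ell\|^2\int\gamma$. Because (b) fails, the inequality
$$\lambda\gamma(\theta)>(\lambda-1)f(\theta)\tag{5}$$
holds on a subset of $(0,\pi)$ of positive measure. Fix $\theta$ in this subset with two further properties.

- The number $e^{2i\theta}$ is not an eigenvalue of the time shift on the $L^2$ space of the input process. This excludes only countably many $\theta$.
- The measure
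$$d\mu=\big(|f-f(\theta)|+|\psi-\psi(\theta)|^2+|\Phi-\Phi(\theta)|\big)d\omega+d\mu_s$$
satisfies $\mu([\theta-\epsilon,\theta+\epsilon])=o(\epsilon)$. By Lebesgue differentiation, this holds for almost every $\theta$.

By (5), the vector $v=\psi(\theta)$ is nonzero. Rescale $\varphi$ so that $|v|=1$.

Below, $b$ is a large integer, $n=b^3$, and $\eta>0$ is a parameter. All limits are taken as $b\to\infty$ with $\eta$ fixed. The constants $C$ and $C_1$ do not depend on $b$ or $\eta$.

*Step 2: Narrowband filters.* Let $w_k=n^{-1}(1-k/n)$ for $0\le k<n$, and $w_k=0$ otherwise. Put $\nu=|w|^2/2\sim1/(6n)$. Define three filters by
$$M_k=-w_k\operatorname{Re}(e^{ik\theta}v),\qquad K_k=w_k\operatorname{Re}(e^{ik\theta}vv^*),$$
$$G_k=-w_k\operatorname{Re}\big(e^{ik\theta}vv^*\Phi(\theta)^{-1}\big),$$
and let $W_t=(MN)_t\in\mathbb R^d$. We claim that
$$\|W_0\|^2=\nu f(\theta)+o(\nu),\tag{6}$$
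$$\|(Gu)_0\|^2=\nu\gamma(\theta)+o(\nu),\qquad\langle K,G\rangle=-\nu\gamma(\theta)+o(\nu),\tag{7}$$
and that, uniformly over filters $F$,
$$\mathbb E[W_0'(Fu)_0]=-\langle K,F\rangle+o(\sqrt\nu)\,|F|.\tag{8}$$

Summation by parts gives $|\hat w(x)|^2\le C/(1+n^2x^2)$ for $|x|\le\pi$. Summing over dyadic intervals around $\theta$ therefore gives
$$\int|\hat w(\omega-\theta)|^2\,d\mu(\omega)=o(\nu).\tag{9}$$
The corresponding statement at $-\theta$ follows by conjugate symmetry. Now
$$\hat M(\omega)=-\tfrac12\big(\hat w(\omega-\theta)v+\hat w(\omega+\theta)\bar v\big),$$
and $\hat K$ and $\hat G$ have the same two-term form.

Insert these expressions into the spectral formulas for (6) and (7). By (9), the spectra in the diagonal terms can be replaced by their values at $\pm\theta$, with error $o(\nu)$. This produces the stated main terms. In each cross term, at every frequency, one of the two factors $\hat w(\omega\pm\theta)$ is $O(1/n)$. By Cauchy–Schwarz, the cross terms are $O(n^{-3/2})$.

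Finally, (9) gives $\int|\hat M\psi^*+\hat K|^2=o(\nu)$. The left side of (8) equals $\int\operatorname{tr}((\hat M\psi^*)^*\hat F)$, so (8) follows.

*Step 3: The gradient is small along sinusoids.* Write $W_0=W(x)$ as a function of $x=(x_0,\dots,x_{2n-1})$, where $x_j=u_{-j}$. Let $J(x)=DW(x)$. The entries of $J$ are $O(1/n)$. The Hessian of each component of $W$ has bounded bandwidth and entries $O(1/n)$. Hence, for all $x$ and $\tilde x$,
$$|J(x)|\le Cn^{-1/2},\qquad |J(x)-J(\tilde x)|\le Cn^{-1}|x-\tilde x|.\tag{10}$$

Divide the $2n$ indices into consecutive blocks of length $b$. Let $\Pi$ be the orthogonal projection onto the sequences that, on each block, have the form $a_1\cos j\theta+a_2\sin j\theta$. The vectors $a_1,a_2\in\mathbb R^d$ may vary between blocks. Define
$$V(x)=\sqrt n\,|J(x)\Pi|.$$
By (10), $V$ is $Cn^{-1/2}$-Lipschitz. We claim that
$$\mathbb E\,V(X_0^{2n})^2\to0.\tag{11}$$

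Let $\partial_l\varphi$ be the gradient with respect to the sample at lag $l$, and put
$$\Gamma_j=\sum_{l=0}^{r-1}e^{-il\theta}\,\partial_l\varphi(X^r_{l-j}).$$
This sequence is bounded and stationary. It has mean zero because $P\varphi=0$. By the chain rule,
$$\frac{\partial W}{\partial x_j}=\sum_{l=0}^{r-1}M_{j-l}\,\partial_l\varphi(X_{l-j}^r)'=-w_{[j]}\operatorname{Re}(e^{ij\theta}v\Gamma_j')+\varepsilon_j,$$
where $[j]$ is the first index of the block containing $j$. The remainder $\varepsilon_j$ is $O(1/n)$ for $j<r$ and $O(b/n^2)$ otherwise. Thus $\sum_j|\varepsilon_j|^2=O(n^{-2})$.

On any block, the Gram matrix of $\cos j\theta$ and $\sin j\theta$ is $(b/2)I+O(1)$. The squared norm of the projection of a real sequence $z$ on that block is therefore at most $(C/b)|\sum_je^{ij\theta}z_j|^2$. Summing over the $2n/b$ blocks and using stationarity gives
$$\mathbb EV^2\le C\Big\|\frac1b\sum_{j=0}^{b-1}\Gamma_j\Big\|^2+C\Big\|\frac1b\sum_{j=0}^{b-1}e^{2ij\theta}\Gamma_j\Big\|^2+\frac Cn.$$
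Both averages tend to zero by the mean ergodic theorem. The first uses ergodicity, and the second uses the choice of $\theta$. This proves (11).

*Step 4: An incrementally passive plant.* Let $\chi(t)=\min\{1,\max\{0,2-t\}\}$, and let $\operatorname{sat}$ be the projection onto the ball of radius $\eta^2$ centered at the origin of $\mathbb R^d$. Define
$$Z(x)=\chi(V(x)/\eta)\operatorname{sat}(W(x)).$$
Then $Z$ is Lipschitz and $Z(0)=0$. Wherever the cutoff is nonzero, $|J\Pi|\le2\eta/\sqrt n$. The derivative of the cutoff contributes at most $\eta^2\cdot C/(\eta\sqrt n)$ to $DZ$. Hence, for almost every $x$ and all $h$,
$$|DZ(x)h|\le Cn^{-1/2}\big(\eta|h|+|(I-\Pi)h|\big).\tag{12}$$
By integration along lines and continuity, the right side also bounds $|Z(x+h)-Z(x)|$ for every $x$.

Let $\Lambda$ be the notch filter with coefficients $(1,-2\cos\theta,1)$. On each block, subtract from $h$ the sinusoid that matches its first two entries. The difference solves a second-order recurrence driven by $h_j-2\cos\theta\,h_{j+1}+h_{j+2}$. Its initial data are zero, and the impulse response of the recurrence is bounded by $1/\sin\theta$. Therefore
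$$|(I-\Pi)h|^2\le\frac{b^2}{\sin^2\theta}\sum_{j=0}^{2n-3}|h_j-2\cos\theta\,h_{j+1}+h_{j+2}|^2.\tag{13}$$

Now put $Z_t=Z(X_t^{2n})$. Consider any two input sequences whose difference $h$ has finite support, and let $\Delta Z$ be the difference of the corresponding sequences $Z$. Each sample lies in $2n$ windows, so (12) and (13) give
$$|\Delta Z|\le C_1\big(\eta|h|+b|\Lambda h|\big).$$
Consequently,
$$\langle h,\Delta Z\rangle\ge-2C_1\eta|h|^2-\frac{C_1b^2}{\eta}|\Lambda h|^2.$$

The filter $H^0=(2+4\cos^2\theta,\,-8\cos\theta,\,2)$ satisfies $\operatorname{Re}\hat H^0=|\hat\Lambda|^2$, and so $\langle h,H^0h\rangle=|\Lambda h|^2$. Define the plant, of memory $m=2n$, by
$$y_t=(Hu)_t+Z_t,\qquad H=\Big(3C_1\eta+\frac{C_1b^2}{\eta}H^0\Big)I.\tag{14}$$
It satisfies $\langle h,\Delta y\rangle\ge C_1\eta|h|^2$. For $h$ vanishing before time $0$, truncate $h$ after time $T$ and use causality to obtain
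$$\sum_{t=0}^Th_t'\Delta y_t\ge C_1\eta\sum_{t=0}^T|h_t|^2.\tag{15}$$
Thus (14) is incrementally passive.

*Step 5: Comparison of the errors.* Let $B$ be the event that $V(X_0^{2n})>\eta$ or $|W_0|>\eta^2$. By (6) and (11), $\mathbb P(B)\to0$. Also,
$$|Z_0|\le|W_0|,\qquad |Z_0-W_0|\le1_B|W_0|.$$
It follows from (2) and (6) that (8) remains true with $Z_0$ in place of $W_0$. Put $\zeta=\|Z_0\|^2\le\nu f(\theta)+o(\nu)$. Uniformly over filters $F$,
$$e(H+F)=\zeta+2\langle K,F\rangle+\|(Fu)_0\|^2+o(\sqrt\nu)|F|.\tag{16}$$
The filter $H+G$ has memory at most $m$, and $|G|=O(\sqrt\nu)$. Hence (7) gives
$$\bar\delta\le\zeta-\nu\gamma(\theta)+o(\nu).\tag{17}$$

Next let $L$ be any passive filter. Apply passivity to the real and imaginary parts of the input $e^{it\theta}v$ on $0\le t<n$, and add the two inequalities. The result is
$$0\le\sum_{k=0}^{n-1}(n-k)\operatorname{Re}(e^{-ik\theta}v^*L_kv)=n^2\langle K,L\rangle.$$
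Since $\operatorname{Re}\hat H^0(\theta)=0$, we have $\langle K,H^0I\rangle=O(n^{-2})$. As $b^2=o(n)$,
$$\langle K,H\rangle=\frac{3C_1\eta}{n}+O\Big(\frac{b^2}{\eta n^2}\Big)=18C_1\eta\nu+o(\nu).$$

Take $F=L-H$ in (16), so that $\langle K,F\rangle\ge-\langle K,H\rangle$. By (2), the sum of the last two terms in (16) is at least $c|F|^2-o(\sqrt\nu)|F|\ge-o(\nu)$. Uniformly over passive $L$, we obtain
$$e(L)\ge\zeta-36C_1\eta\nu-o(\nu).\tag{18}$$
Combining (17), (18) and the bound on $\zeta$ gives
$$\inf_{L\text{ passive}}e(L)-\lambda\bar\delta\ \ge\ \nu\big[\lambda\gamma(\theta)-(\lambda-1)f(\theta)-36C_1\eta-o(1)\big].$$
By (5), this is positive if we first choose $\eta$ small and then $b$ large.

*Step 6: Other isotropic supply rates.* Choose a real root $\kappa$ of $q_0\kappa^2+2s_0\kappa+r_0=0$, and put $\tau=q_0\kappa+s_0$. Then $\tau^2=s_0^2-q_0r_0>0$, and
$$s(u,\kappa u+\tau y)=\tau^2\big(2u'y+q_0|y|^2\big).\tag{19}$$
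The plant (14) has finite incremental gain. By (15) and (19), the plant with output $\kappa u+\epsilon\tau y$ is incrementally dissipative for small $\epsilon>0$.

If $L$ is dissipative, then $(L-\kappa I)/(\epsilon\tau)$ is passive, by (19) and $q_0\le0$. This change of output multiplies all errors, including the baseline error, by $\epsilon^2\tau^2$. The conclusion of Step 5 therefore carries over, proving (ii).

**(iii)** If $\mathcal I=1$, then (i) gives $\alpha=0$, so the baseline is dissipative. If $\mathcal I>1$, then (ii) with $\lambda=1$ gives a plant whose baseline is not dissipative.

It remains to identify the case $\mathcal I=1$, which is Stein's classical characterization. By Lemma 1(b), $\mathcal I=1$ exactly when
$$\mathbb E[X_0^r\varphi]=\Sigma_r\,\mathbb E\nabla\varphi$$
for all $r$ and all test functions of $X_0^r$. Gaussian processes satisfy this by integration by parts. Conversely, apply it to the real and imaginary parts of $e^{i\xi'x}$. The characteristic function $\phi_r$ of $X_0^r$ then satisfies $\nabla\phi_r=-\Sigma_r\xi\,\phi_r$. Hence $\phi_r(\xi)=e^{-\xi'\Sigma_r\xi/2}$ for every $r$, and the input is Gaussian. ∎

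Theorem 1 adds an input-design step to the procedure of [1]. The guarantee below applies in the infinite-data limit, under the hypotheses of part (i).

**Algorithm 1: Identification with a prescribed factor $1+\beta$**

1. Choose an input satisfying Assumption 2 with $\mathcal I\le1+\beta$.
2. Compute the baseline $\bar L$ by least squares.
3. If $\bar L$ is dissipative, return it. This always happens when the input is Gaussian.
4. Otherwise, return the solution of $\mathcal P_1$.

**Remark 2.** Some comments on the scope of Theorem 1 follow.

- *No optimization is needed to reach the factor.* For an i.i.d. input with finite Fisher information, $L^J_k=\mathbb E[y_0\,\rho_1(u_{-k})']$. This is the average derivative of [11], and computing it does not require knowing $(Q,S,R)$.
- *The lower bound concerns a ratio.* It is a supremum over all memories, and the plants (14) have long memory and small absolute errors. We do not determine the optimal factor at a fixed memory.
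- *The plants in (ii) can be taken smooth.* Replace $g$ by $g_\epsilon-g_\epsilon(0)$. This preserves (3), and the strict inequality persists for small $\epsilon$.
- *Ergodicity cannot be dropped from (iii).* Multiply a Gaussian input by a single independent random amplitude in $\{1,2\}$. The resulting process is not Gaussian. Its baseline is a convex combination of two dissipative models, and so is dissipative.

## IV. Case Studies

*Example 1 (Common excitations).* For scalar i.i.d. inputs and isotropic supply rates, Theorem 1 gives the following exact worst-case factors.

| Amplitude distribution | Optimal factor $1+\beta$ |
|---|---|
| Gaussian | $1$ |
| Logistic | $\pi^2/9$ |
| Density proportional to $(1-x^2)^3$ on $[-1,1]$ | $7/6$ |
| Laplace | $2$ |
| Uniform, binary, or finitely quantized | $\infty$ |

No amplitude-limited input satisfying Assumption 2 achieves the factor one. The third row shows that a peak amplitude of three standard deviations is enough to achieve $7/6$.

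These factors do not change under coloring by a filter $F$ for which $F$ and $F^{-1}$ are causal and absolutely summable. Indeed, truncating $F$ turns a test function of $Fu$ into a test function of $u$. The chain rule and passage to the limit give $\mathcal I(Fu)\le\mathcal I(u)$, and $F^{-1}$ gives the reverse inequality. Thus a binary signal filtered in this way still has factor $\infty$, however Gaussian its histogram looks.

Even whiteness together with an exactly Gaussian amplitude distribution is insufficient. Let $u_t=\epsilon_t|a_t|$, where $a$ is a nonwhite stationary Gaussian AR(1) process and the $\epsilon_t$ are i.i.d. fair signs independent of $a$. This input is white and mixing, and has Gaussian marginals. Its normalized linear combinations have bounded fourth moments, so Assumption 2 holds. It is not a Gaussian process, since $u_0^2$ and $u_1^2$ are correlated. By Theorem 1(iii), some incrementally passive plant has a nonpassive baseline under this input.

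*Example 2 (A plant with memory three).* Short memory is enough for passivity to be lost. On $\{-1,1\}^3$, let
$$\phi(x)=\operatorname{sign}(x_1+x_2+x_3)\sqrt{|x_1+x_2+x_3|}.$$
At Hamming distances $1$, $2$ and $3$, its values differ by at most $2$, $1+\sqrt3$ and $2\sqrt3$, respectively. It is therefore $1$-Lipschitz in the Euclidean norm. Extend it to $\mathbb R^3$ as the odd part of $x\mapsto\min_z\{\phi(z)+|x-z|\}$, where $z$ ranges over the cube. The extension is $1$-Lipschitz and vanishes at the origin.

The plant
$$y_t=u_t-\phi(u_t,u_{t-1},u_{t-2})/\sqrt3$$
is incrementally passive, because its second term has incremental gain at most one. Under i.i.d. binary excitation, its baseline has static gain
$$1-\frac1{\sqrt3}\Big(\frac{3\sqrt3}{4}+\frac34\Big)=\frac{1-\sqrt3}{4}<0.$$
The baseline is therefore not passive, even with infinite noise-free data.

*Example 3 (Why the incremental assumption is needed).* Take any input satisfying Assumption 2. We use an energy-monitoring cutoff in the spirit of time-domain passivity control [14]. Put $z_t=-(5/n)\sum_{k=0}^{n-1}u_{t-k}$, with $n$ fixed and large enough that $\|z_0\|<\|u_0\|$. Let $a_t$ and $b_t$ be the Euclidean norms of the last $j$ samples of $z$ and $u$, respectively. Define
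$$y_t=4u_t+\chi(a_t/b_t)\,z_t,$$
with the last term set to zero when $b_t=0$. This plant is Lipschitz, because $|z_t|\le a_t\le2b_t$ wherever the cutoff is nonzero.

In a block of $j$ consecutive times, let $t$ be the last time at which the cutoff is nonzero. The energy of the last term on that block is at most $a_t^2\le4b_t^2$. Summing over blocks bounds its energy on any horizon by eight times the input energy. Since $\sqrt8<4$, the plant is passive.

As $j\to\infty$, the ergodic theorem and dominated convergence give $y_0\to4u_0+z_0$ in mean square. Hence $\bar\delta\to0$. The limiting filter has static gain $-I$, so it lies at a positive distance from the closed set of passive filters. By (2), the errors of all passive models stay bounded away from zero for large $j$. Thus passivity of the plant alone permits no finite factor, even under Gaussian excitation.

## V. Conclusion

We studied how the excitation determines the correction needed to make an identified linear model dissipative. For incrementally dissipative finite-memory plants, isotropic supply rates, and inputs satisfying Assumption 2, the worst-case growth of the mean-square error is exactly the standardized Fisher information of the input. Within this class of inputs, the correction can always be omitted precisely when the input is Gaussian. The optimal factors at fixed memory, with finite data, and for supply rates that do not satisfy $Q\le0$ remain to be determined.
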